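\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Out}{\mathsf{O}}
\newcommand{\Oex}{\mathsf{O}_{\mathsf{ex}}}
\newcommand{\Olp}{\mathsf{O}_{\mathsf{lp}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hf}{\mathcal{H}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\Set}{\mathsf{S}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Det}{\mathsf{Det}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\pay}{\mathsf{pay}}
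\newcommand{\ord}{\operatorname{ord}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}

\title{From Local to Global Almost-Optimality\\ in Concurrent Mean-Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite concurrent stochastic games with mean payoff, almost-optimal play may require infinite memory. We determine which sets of finite local interactions (game forms) are \emph{safe}, meaning that positional $\varepsilon$-optimal strategies exist in every finite game built from them. Safety cannot be tested one game form at a time: two game forms may be safe separately and unsafe together. If both players are to play positionally, there are exactly two maximal safe sets, and games with two non-stopping states are a complete test. If only one player is, no fixed number of states is a complete test. Instead, each game form determines a family of subintervals of $[0,1]$, and a set is unsafe exactly when finitely many of its intervals cover $[0,1]$. Both criteria are decidable for finite sets of game forms with rational data.
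\end{abstract}

\section{Introduction}

In a concurrent game on a finite graph, two players choose their actions simultaneously at each state. The pair of actions determines a reward and a probability distribution over the next states. We consider the mean payoff: Player $\A$ maximizes the long-run average reward, and Player $\B$ minimizes it. These games have a value \cite{MN81}. When they are turn-based, both players have optimal strategies that are positional, i.e.\ that depend only on the current state \cite{Gil57,LL69}. In the concurrent game known as the Big Match, positional strategies do not even approach the value \cite{Gil57,BF68}.

Several restrictions on the interaction at each state are known to exclude this behavior, for instance a single controller \cite{PR81}, switching control \cite{Fil81}, or additive transitions \cite{FTV07}. These conditions are sufficient ones. We ask for all the restrictions of this kind that work.

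Bordais, Bouyer and Le Roux have answered such questions for reachability, B\"uchi, co-B\"uchi and parity objectives \cite{BBL22a,BBL22b,BBL24}. They abstract the interaction at a state into a \emph{game form}, a table whose outcomes can be wired to arbitrary successors. Each time, they find the same principle: game forms that behave well in games with a single non-trivial state also behave well when they are combined. We show that this principle fails for almost-optimal play with mean payoff, and we find what replaces it. Table~\ref{tab:intro} gives the comparison.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Objective & Positional strategies & For & States needed in a test\\
\hline
Reachability & optimal & one player & 1 \cite{BBL22a}\\
B\"uchi & optimal, $\varepsilon$-optimal & one player & 1 \cite{BBL22b}\\
Co-B\"uchi & optimal & one player & 1 \cite{BBL22b}\\
Parity & optimal & both players & 1 \cite{BBL24}\\
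\hline
Mean payoff & $\varepsilon$-optimal & both players & 2 (this paper)\\
Mean payoff & $\varepsilon$-optimal & one player & unbounded (this paper)\\
\hline
\end{tabular}
\caption{The size of the games on which a set of game forms has to be tested. The first four rows count non-trivial states, and the last two count non-stopping states.}
\label{tab:intro}
\end{table}

Call a set of game forms \emph{safe} for a player if, in every finite mean-payoff game built from it, this player has a positional $\varepsilon$-optimal strategy for every $\varepsilon>0$. Our main result is the following. Its terms are explained just below.

\begin{theorem}\label{thm:intro}
Let $\Set$ be a set of finite game forms.
\begin{enumerate}
\item $\Set$ is safe for both players if and only if $\Set\subseteq\Det^+$ or $\Set\subseteq\Det^-$.
\item $\Set$ is safe for Player $\A$ if and only if $[0,1]$ cannot be covered by finitely many steps of game forms in $\Set$.
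\end{enumerate}
\end{theorem}

The class $\Det^+$ is defined by one-state games in which each outcome either stops the game, or loops with a reward, or loops with a bonus that Player $\A$ prefers to any finite reward. A game form is in $\Det^+$ if positional strategies satisfy an approximate minimax theorem in all these games. For $\Det^-$, the bonus goes to Player $\B$. A \emph{step} of a game form is an interval $[n,p]$ of exponents. It records that, when each round has weight $\lambda\to0$, Player $\A$ can offset losses of size $\lambda^n$ by gains of size $\lambda^p$, but only with probabilities that vanish with $\lambda$.

The full statements are Theorems~\ref{thm:one} and~\ref{thm:both}. They add that two states suffice to refute safety for both players, and that the obstruction to a cover can always be found at $0$ or at a unit fraction $1/m$. In Section~\ref{sec:safe} we show that $\Det^+$ and $\Det^-$ are incomparable, and that safety is decidable for finite sets with rational data. We also show that for one player there are infinitely many maximal safe sets, and that no fixed number of states is a complete test. All these results concern sets of game forms under arbitrary wiring. A particular game built from an unsafe set may well have positional optimal strategies.

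The proofs use several known ideas. Local environments, and the extra rows and columns in our examples, are adapted from \cite{BBL24}. Fractional powers of the discount rate were brought into the theory by Bewley and Kohlberg \cite{BK76}, who also related them to positional optimal strategies in individual games \cite{BK78}. Induction by making one state absorbing is used in \cite{Eve57,HKLMT11}, and strategies with monomial probabilities are used in \cite{FM13}. To our knowledge, steps and the two classifications are new.

\section{Preliminaries and Game Forms}

We write $\Dist(X)$ for the set of probability distributions on a finite set $X$. For $\mu\in\Dist(X)$ and a function $w$ on $X$, we let $\mu\cdot w:=\sum_x\mu(x)w(x)$.

Let $\K$ be the real closed field of germs at $0^+$ of semi-algebraic functions of a variable $\lambda$ \cite{BCR98}. An inequality between germs means that it holds for all small $\lambda>0$. Every non-zero $\xi\in\K$ is asymptotic to $c\lambda^i$ for a real $c\neq0$ and a rational $i$, its \emph{order} $\ord\xi$. We write $\lim\xi$ for the limit as $\lambda\to0$. A germ is \emph{infinitesimal} if its limit is $0$, and \emph{fractional} if its order lies strictly between $0$ and $1$. Thus an infinitesimal germ is either fractional or $O(\lambda)$.

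\begin{definition}[Game form]
A \emph{game form} is a tuple $\F=\langle\Act_\A,\Act_\B,\Out,\varrho,g\rangle$. The sets of actions $\Act_\A,\Act_\B$ and the set of outcomes $\Out$ are finite and non-empty, and we have $\varrho:\Act_\A\times\Act_\B\to\Dist(\Out)$ and $g:\Act_\A\times\Act_\B\to\R$. The \emph{dual} $\F^*$ is obtained by exchanging the players and negating $g$.
\end{definition}

The game forms of \cite{BBL24} are those with $g=0$. Allowing a fixed reward table $g$ lets us also express restrictions that constrain only the transitions. For example, the states whose transitions are controlled by Player $\A$ correspond to $\Out=\Act_\A$, with $\varrho(a,b)$ concentrated on $a$ and $g$ arbitrary.

The actions of Player $\A$ are the rows and those of Player $\B$ are the columns. We extend $\varrho$ and $g$ bilinearly to \emph{mixed actions} $\alpha\in\Dist(\Act_\A)$ and $\beta\in\Dist(\Act_\B)$. Unless stated otherwise, mixed actions do not depend on $\lambda$.

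\begin{definition}[Value under a valuation]
For a \emph{valuation} $w:\Out\to\K$, let
\[
\out_w(\alpha,\beta):=\lambda g(\alpha,\beta)+\varrho(\alpha,\beta)\cdot w .
\]
For each small $\lambda$ this is a matrix game. The germ of its value is denoted $\val_\F(w)\in\K$.
\end{definition}

\section{Concurrent games, discounted values}

\subsection{Concurrent mean-payoff games}

\begin{definition}[Game]
A \emph{game} $\G$ \emph{built on} a set $\Set$ of game forms consists of:
\begin{itemize}
\item a finite set $Q$ of \emph{states}, with a game form $\F_q\in\Set$ at each $q\in Q$;
\item a disjoint finite set $T$ of \emph{stopping states}, with a payoff $\pay(t)\in\R$ for each $t\in T$;
\item for each $q\in Q$ and each outcome $o$ of $\F_q$, a reward $r_q(o)\in\R$ and a distribution $P_q(o)\in\Dist(Q\cup T)$.
\end{itemize}
The number of states of $\G$ is $|Q|$.
\end{definition}

When $(a,b)$ is played at $q$, the stage reward is $g(a,b)+\varrho(a,b)\cdot r_q$. An outcome $o$ is drawn from $\varrho(a,b)$, and the next state is drawn from $P_q(o)$. The payoff of a play is $\pay(t)$ if it reaches $t\in T$, and the lower limit of the average stage rewards otherwise.

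A strategy maps each history of states and actions to a mixed action. It is \emph{positional} if it depends only on the current state. We write $\chi_\G(q)$ for the value from $q$, and $\chi_\G[\sigma](q)$ for the expected payoff that a Player-$\A$ strategy $\sigma$ guarantees from $q$. The strategy $\sigma$ is \emph{$\varepsilon$-optimal} if $\chi_\G[\sigma]\geq\chi_\G-\varepsilon$ at every state. The definitions for Player $\B$ are symmetric.

\begin{definition}[Safe set]
A game is \emph{safe} for a player if this player has a positional $\varepsilon$-optimal strategy for every $\varepsilon>0$. A set of game forms is \emph{safe} for a player if every game built on it is.
\end{definition}

Replacing the lower limit by the upper limit changes neither the value nor what a positional strategy guarantees \cite{MN81}. Hence $\Set$ is safe for Player $\B$ if and only if $\Set^*:=\{\F^*\mid\F\in\Set\}$ is safe for Player $\A$.

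\begin{remark}
If Player $\A$ is restricted to finitely many mixed actions, she is in effect playing a turn-based game, and a positional strategy does as well as any other (\cite{LL69}; see also \cite{BBL23}). So in a game that is unsafe for her, finite memory with deterministic updates is not enough either.
\end{remark}

\subsection{Discounted values}

An \emph{extended game} is a game whose stopping payoffs are bounded germs instead of real numbers. Its \emph{discounted value} $v_\G:Q\cup T\to\K$ is the unique solution of Shapley's equations \cite{Sha53}:
\begin{equation}\label{eq:shapley}
v(t)=\pay(t),\qquad v(q)=\val_{\F_q}\bigl(o\mapsto\lambda r_q(o)+(1-\lambda)P_q(o)\cdot v\bigr).
\end{equation}
It is semi-algebraic in $\lambda$, as it is first-order definable. For a positional strategy $\sigma$ of Player $\A$, we define $v^\sigma_\G$ by replacing $\val_{\F_q}(w)$ with $\min_b\out_w(\sigma(q),b)$. Fixing also a positional strategy $\tau$ of Player $\B$ gives $v_\G^{\sigma,\tau}$. We use the following facts.
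\begin{enumerate}[label=(D\arabic*)]
\item If $u$ satisfies \eqref{eq:shapley} with $\leq$ in place of $=$, then $u\leq v_\G$. The same holds for $v^\sigma_\G$.
\item Both $v_\G$ and $v^\sigma_\G$ are non-decreasing in the rewards and the stopping payoffs. Adding one germ to all rewards and stopping payoffs adds that germ to the solution.
\item $v^\sigma_\G$ is the minimum of $v^{\sigma,\tau}_\G$ over the finitely many deterministic positional $\tau$.
\item For positional $\sigma_1,\dots,\sigma_k$, some positional $\sigma$ satisfies $v_\G^\sigma\geq v_\G^{\sigma_i}$ for all $i$.
\item If the stopping payoffs are real, then $\lim v_\G=\chi_\G$ and $\lim v^\sigma_\G=\chi_\G[\sigma]$.
\end{enumerate}
Facts (D1)--(D3) hold because, for fixed $\lambda$, the equations describe the fixed point of a monotone contraction. For (D4), let $\sigma$ copy at each $q$ a strategy $\sigma_i$ that maximizes $v_\G^{\sigma_i}(q)$, and apply (D1) to $\max_i v_\G^{\sigma_i}$. Fact (D5) is the theorem of Mertens and Neyman \cite{MN81}, applied to $\G$ and to $\G$ with $\sigma$ fixed.

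\section{Local Environments}

An environment describes the rest of a game as seen from one state.

\begin{definition}[Environment]
An \emph{environment} $E$ for $\F$ is a partition $\Out=\Oex\uplus\Out_-\uplus\Out_+\uplus\Olp$, whose parts may be empty, together with a map $e:\Oex\cup\Olp\to\R$. For $\eta\in\R$, the environment $E+\eta$ is obtained by adding $\eta$ to $e$. The \emph{dual} $E^*$ is obtained by negating $e$ and exchanging $\Out_-$ and $\Out_+$.
\end{definition}

An \emph{exit} $o\in\Oex$ stops the game with payoff $e(o)$, and a \emph{loop} $o\in\Olp$ returns with reward $e(o)$. The outcomes in $\Out_-$ and $\Out_+$ stand for losses and gains that outweigh every loop and are outweighed by every exit.

\begin{definition}[Winning an environment]\label{def:win}
A mixed action $\alpha$ \emph{wins} $E$ if, for every column $b$, the distribution $\mu:=\varrho(\alpha,b)$ satisfies one of the following:
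\begin{enumerate}[label=(W\arabic*)]
\item $\sum_{o\in\Oex}\mu(o)e(o)>0$;
\item $\mu(\Oex)=\mu(\Out_-)=0$ and $\mu(\Out_+)>0$;
\item $\mu(\Olp)=1$ and $g(\alpha,b)+\sum_{o\in\Olp}\mu(o)e(o)>0$.
\end{enumerate}
Player $\A$ \emph{wins} $E$ if some mixed action does. Player $\B$ \emph{wins} $E$ if Player $\A$ wins $E^*$ in $\F^*$.
\end{definition}

\begin{definition}[The classes $\Det^+$ and $\Det^-$]\label{def:det}
A game form is in $\Det^+$ if, for every environment $E$ with $\Out_-=\emptyset$ and every $\eta>0$, Player $\A$ wins $E+\eta$ or Player $\B$ wins $E$. The class $\Det^-$ is defined in the same way with $\Out_+=\emptyset$.
\end{definition}

Note that $\F\in\Det^+$ if and only if $\F^*\in\Det^-$. We now give sizes to the outcomes in $\Out_-$ and $\Out_+$.

\begin{definition}[Step]\label{def:step}
For an environment $E$, rationals $0\leq n<p\leq1$ and a real $C\geq1$, let $E[n,p,C]$ be the valuation equal to
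\[
e(o)\text{ on }\Oex,\qquad -\lambda^n/C\text{ on }\Out_-,\qquad C\lambda^p\text{ on }\Out_+,\qquad \lambda e(o)\text{ on }\Olp .
\]
The interval $[n,p]$ is a \emph{step} of $\F$ if there are $E$, $C$ and $\eta>0$ such that $\val_\F(E[n,p,C])\geq0$ and Player $\A$ does not win $E+\eta$. We call $(E,C,\eta)$ a \emph{witness}. The steps of a set $\Set$ are the steps of its members.
\end{definition}

A witness remains one if $C$ increases or $\eta$ decreases. It is also a witness for every non-degenerate subinterval with rational ends, since shrinking the interval increases the valuation. Hence a cover of $[0,1]$ by $k$ steps can be trimmed to at most $k$ consecutive steps.

\begin{example}\label{ex:steps}
Take $g=0$ and the two tables
\[
\begin{bmatrix}x&y\\ z&t\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}y&z\\ x&y\end{bmatrix}.
\]
In the first, let $x,y$ be loops with rewards $1,-1$, and let $z,t$ be exits with payoffs $-1,1$. This is the Big Match. The value is $0$ and Player $\A$ does not win $E+\frac12$. So $[0,1]$ is a step.

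The second table is that of the hide-or-run game \cite{Eve57,KS81}. Let $x$ be a loop with reward $-1$, let $z$ be an exit with payoff $-1$, and let $y\in\Out_+$. Player $\A$ does not win $E+\frac12$: the first column forces her to use the first row, and she then loses in the second column. The value is non-negative as soon as $C^2\lambda^{2p}\geq\lambda$. So $[0,\frac12]$ is a step. Reversing all signs in the environment shows in the same way that $[\frac12,1]$ is a step.
\end{example}

\begin{lemma}\label{lem:constant}
Let $w=E[n,p,C]$. If a mixed action $\alpha$ satisfies $\out_w(\alpha,b)\geq0$ for all $b$, then it wins $E+\eta$ for all $\eta>0$.
\end{lemma}
\begin{proof}
Let $\mu=\varrho(\alpha,b)$. If $\mu(\Oex)>0$, letting $\lambda\to0$ gives $\sum_{\Oex}\mu(o)e(o)\geq0$, so (W1) holds for $E+\eta$. Otherwise $\mu(\Out_-)=0$, since a term $-\lambda^n/C$ would dominate all the others. Then (W2) holds if $\mu(\Out_+)>0$, and (W3) holds if not.
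\end{proof}

In particular, a game form with a single row or a single column has no steps.

\begin{lemma}\label{lem:ends}
A game form in $\Det^+$ has no step $[0,p]$. A game form in $\Det^-$ has no step $[n,1]$.
\end{lemma}
\begin{proof}
Let $\F\in\Det^+$, and suppose that $(E,C,\eta)$ witnesses $[0,p]$, with $\eta<1/C$. Let $E'$ be obtained by turning the outcomes of $\Out_-$ into exits with payoff $-1/C$. A mixed action that wins $E'+\eta$ also wins $E+\eta$. So there is none, and Player $\B$ wins $E'$ with some $\beta$. Against $\beta$, each row either has a negative sum over the exits of $E'$, or produces only loops and has a negative stage reward. In both cases its outcome under $E[0,p,C]$ is negative. This contradicts $\val_\F(E[0,p,C])\geq0$.

Let $\F\in\Det^-$, and suppose that $(E,C,\eta)$ witnesses $[n,1]$. Let $E'$ be obtained by turning the outcomes of $\Out_+$ into loops with reward $C$. Again Player $\A$ does not win $E'+\eta$, so Player $\B$ wins $E'$ with some $\beta$. There is now a third kind of row, with no exit and with positive probability on $\Out_-$. Its outcome under $E[n,1,C]$ is also negative, as $n<1$. We get the same contradiction.
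\end{proof}

\section{The main theorems}

\begin{definition}[Barrier]
A \emph{barrier} for $\Set$ is an interval $R\subseteq[0,1)$ containing $0$ such that no step $[n,p]$ of $\Set$ has $n\in R$ and $p\notin R$.
\end{definition}

\begin{theorem}[One player]\label{thm:one}
For every set $\Set$ of game forms, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Set$ is safe for Player $\A$.
\item $[0,1]$ cannot be covered by finitely many steps of $\Set$.
\item One of the intervals $\{0\}$, $[0,\frac1m)$ and $[0,\frac1{m+1}]$, for an integer $m\geq1$, is a barrier for $\Set$.
\end{enumerate}
Moreover, a cover by $k$ steps yields a game built on $\Set$, with at most $k$ states, that is unsafe for Player $\A$. Conversely, such a game with $m$ states yields a cover by fewer than $2^m$ steps.
\end{theorem}

\begin{theorem}[Both players]\label{thm:both}
For every set $\Set$ of game forms, the following are equivalent.
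\begin{enumerate}[label=(\alph*)]
\item $\Set$ is safe for both players.
\item Every game built on $\Set$ with at most two states is safe for both players.
\item $\Set\subseteq\Det^+$ or $\Set\subseteq\Det^-$.
\end{enumerate}
\end{theorem}

\begin{remark}
The set $\Set$ may be infinite. Turn-based game forms and their duals have no steps, so adding them to $\Set$ never affects safety.
\end{remark}

\section{The proof}

\subsection{Big picture of the proof}

Given consecutive steps $[a_0,a_1],\dots,[a_{k-1},a_k]$ from $0$ to $1$, we arrange their game forms in a ladder. An outcome in $\Out_+$ moves up one rung and an outcome in $\Out_-$ moves down. If rung $i+1$ is worth about $\lambda^{a_i}$ more than rung $i$, then every rung sees the valuation of its witness, so the value is non-negative. Against a positional strategy, however, Player $\B$ drives the play down the ladder until it ends badly for Player $\A$.

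For the converse we make one state $q$ stopping and look at the discounted values of the other states. Some of these values are fractional. By induction, a fractional loss of order $i$ that positional play cannot improve on is linked to $0$ by a chain of steps. Likewise, a fractional gain is linked to $1$. If no chain joins $0$ to $1$, then all these losses have smaller order than all these gains, and the interval between the two groups is not a step. This is exactly the condition under which one mixed action can be fixed at $q$. To test a fractional value we subtract it from all stopping payoffs, which is why the induction runs over extended games.

\subsection{Building an unsafe game}

\begin{definition}[Ladder]
Let $E_1,\dots,E_k$ be environments for game forms $\F_1,\dots,\F_k$, and let $C\geq1$ and $\delta\in(0,1]$. The \emph{ladder} has states $q_1,\dots,q_k$, with $\F_i$ at $q_i$. The outcomes of $\F_i$ are wired according to $E_i$:
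\begin{itemize}
\item an exit $o$ stops with payoff $e(o)$, and a loop $o$ returns to $q_i$ with reward $e(o)$;
\item an outcome in $\Out_+$ leads to $q_{i+1}$ if $i<k$, and returns to $q_k$ with reward $2C$ if $i=k$;
\item if $i>1$, an outcome in $\Out_-$ leads to $q_{i-1}$ with probability $\delta$ and to $q_i$ otherwise; if $i=1$, it stops with payoff $-1/(2C)$.
\end{itemize}
All other rewards are $0$.
\end{definition}

With the two hide-or-run environments of Example~\ref{ex:steps}, the ladder is essentially an example of Bewley and Kohlberg \cite{BK78}.

\begin{lemma}\label{lem:ladder}
Let $\eta>0$ and $\gamma:=\min(\eta,1/(2C))$. If Player $\A$ wins none of the environments $E_i+\eta$, then each of her positional strategies guarantees at most $-\gamma$ from every state of the ladder.
\end{lemma}
\begin{proof}
Fix a positional strategy $\sigma$. At $q_i$, let Player $\B$ always play a column $b$ for which (W1)--(W3) all fail for $\sigma(q_i)$ and $E_i+\eta$. With $\mu=\varrho(\sigma(q_i),b)$, there are three cases:
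\begin{enumerate}
\item $\mu(\Oex)>0$, and the mean of $e$ conditioned on $\Oex$ is at most $-\eta$;
\item $\mu(\Oex)=0$ and $\mu(\Out_-)>0$;
\item $\mu(\Olp)=1$, and the expected stage reward is at most $-\eta$.
\end{enumerate}
In the resulting Markov chain, the expected payoff conditioned on stopping from any given state is at most $-\gamma$. A play that does not stop almost surely enters a recurrent class contained in $Q$. The lowest state of this class can neither stop nor move down, so it is in the third case. The class is then this single state, and the mean payoff there is at most $-\eta$.
\end{proof}

\begin{proposition}\label{prop:unsafe}
If $k$ steps of $\Set$ cover $[0,1]$, then some game built on $\Set$ with at most $k$ states is unsafe for Player $\A$.
\end{proposition}
\begin{proof}
After trimming, we have $0=a_0<\dots<a_k=1$, where $[a_{i-1},a_i]$ is a step of $\F_i\in\Set$. We may take witnesses $(E_i,C,\eta)$ with common $C$ and $\eta$. Let $\G$ be the ladder of the environments $E_i+\eta/2$, with $\delta=1/(4C^2)$. By Lemma~\ref{lem:ladder}, positional strategies guarantee at most a fixed negative number. It remains to show that $\chi_\G\geq0$.

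Let $u(q_1):=0$ and $u(q_{i+1}):=u(q_i)+2C\lambda^{a_i}$ for $i<k$, and let $u=\pay$ on the stopping states. Each $u(q_i)$ is non-negative and infinitesimal. For an outcome $o$ at $q_i$, consider
\[
\lambda r_{q_i}(o)+(1-\lambda)P_{q_i}(o)\cdot u-u(q_i).
\]
With $e$ the map of $E_i$, this germ equals
\[
\begin{array}{ll}
e(o)+\eta/2+o(1)\ \text{ on }\Oex,\qquad & \bigl(-1/(2C)+o(1)\bigr)\lambda^{a_{i-1}}\ \text{ on }\Out_-,\\[2pt]
\bigl(2C+o(1)\bigr)\lambda^{a_i}\ \text{ on }\Out_+,\qquad & \bigl(e(o)+\eta/2+o(1)\bigr)\lambda\ \text{ on }\Olp .
\end{array}
\]
So it is at least $E_i[a_{i-1},a_i,C](o)$, and this valuation has a non-negative value. By (D1) we get $v_\G\geq u$, and by (D5) we get $\chi_\G\geq0$ on $Q$.
\end{proof}

\subsection{Positional strategies in extended games}

\begin{definition}[Admissible germ]
Let $0\leq n<p\leq1$. A bounded germ is \emph{$(n,p)$-admissible} if it is not fractional, or is negative of order at most $n$, or is positive of order at least $p$. An extended game is \emph{$(n,p)$-admissible} if all its stopping payoffs are.
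\end{definition}

Admissibility is preserved when $[n,p]$ shrinks. Moreover, a sum of admissible infinitesimal germs is admissible. Indeed, if there is a negative fractional term, such terms dominate the sum. If there is none, the sum is $O(\lambda)$ or is dominated by its positive fractional terms.

\begin{definition}[Slack]
For an extended game $\G$ and a real $\eta>0$, the game $\G^\eta$ is obtained by adding $\eta$ to all rewards and to all stopping payoffs that are not infinitesimal.
\end{definition}

\begin{lemma}\label{lem:positional}
Let $\G$ be $(n,p)$-admissible, let $\sigma$ be positional, let $s\in Q$ and let $\eta>0$. Let $M\geq\eta$ bound the absolute values of the stage rewards and of the limits of the stopping payoffs.
\begin{enumerate}[label=(\roman*)]
\item With $\ell:=\lim v^\sigma_\G(s)$, we have $\lim v^\sigma_{\G^\eta}(s)\geq\ell+\eta|\ell|/M$.
\item If $v^\sigma_\G(s)\geq\xi$ for a positive fractional $\xi$ with $\ord\xi<p$, then $\lim v^\sigma_{\G^\eta}(s)>0$.
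\item If $v^\sigma_\G(s)\geq\xi$ for a negative fractional $\xi$ with $\ord\xi>n$, then $v^\sigma_{\G^\eta}(s)\geq h\lambda$ for some real $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\ell\mapsto\ell+\eta|\ell|/M$ is non-decreasing. By (D3), it is therefore enough to prove the three claims for $v^{\sigma,\tau}$, with $\tau$ fixed. Let $\pi$ be the probability that the Markov chain started at $s$ never reaches a stopping state with infinitesimal payoff. Then
\[
\lim v^{\sigma,\tau}_{\G^\eta}(s)=\lim v^{\sigma,\tau}_\G(s)+\eta\pi
\qquad\text{and}\qquad
|\lim v^{\sigma,\tau}_\G(s)|\leq M\pi .
\]
This gives (i). It also gives (ii) and (iii) when $\pi>0$, since the limit in $\G^\eta$ is then positive.

Let $\pi=0$. The chain stops in finite expected time, so the rewards contribute $O(\lambda)$. Each reachable stopping state contributes its infinitesimal payoff, multiplied by a germ with a positive limit. Hence $v^{\sigma,\tau}_\G(s)$ is infinitesimal and admissible. This is incompatible with the hypothesis of (ii). Under the hypothesis of (iii), this germ cannot be negative fractional, so it is at least $h\lambda$ for some $h$.
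\end{proof}

\subsection{Removing one state}

\begin{proposition}\label{prop:induction}
Let $0\leq n<p\leq1$ be rationals such that $[n,p]$ cannot be covered by fewer than $2^m$ steps of $\Set$. Let $\G$ be an $(n,p)$-admissible extended game built on $\Set$ with $m$ states, and let $q\in Q$ satisfy $v_\G(q)\geq0$. Then for every $\eta>0$ there is a positional $\sigma$ with $v^\sigma_{\G^\eta}(q)\geq0$.
\end{proposition}

\begin{proof}
We use induction on $m$. There is nothing to prove for $m=0$, so let $m\geq1$. Call an interval \emph{short} if it is a point or can be covered by fewer than $2^{m-1}$ steps of $\Set$. The induction hypothesis applies to the intervals that are not short, and $[n,p]$ is one of them. By (D2), we may assume that $\eta<|\lim\pay(t)|$ whenever this limit is non-zero.

Let $\G_0$ be $\G$ with $q$ turned into a stopping state of payoff $0$. Write $v:=v_{\G_0}$ and $v^\sigma:=v^\sigma_{\G_0^\eta}$. For each outcome $o$ of $\F_q$, let
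\[
w(o):=\lambda r_q(o)+(1-\lambda)P_q(o)\cdot v,\qquad
w^\sigma(o):=\lambda(r_q(o)+\eta)+(1-\lambda)P_q(o)\cdot v^\sigma .
\]
The vector $v_\G$ is the discounted value of the game in which $q$ stops with payoff $v_\G(q)\geq0$. So (D2) gives $v\geq v_\G-v_\G(q)$. Equation \eqref{eq:shapley} at $q$ then yields
\begin{equation}\label{eq:local}
\val_{\F_q}(w)\geq v_\G(q)-(1-\lambda)v_\G(q)\geq0 .
\end{equation}

\medskip\noindent\emph{Part 1: two uses of the induction hypothesis.} Let $s\in Q\setminus\{q\}$.
\begin{enumerate}[label=(\Roman*)]
\item We have $\sup_\sigma\lim v^\sigma_{\G_0}(s)\geq\lim v(s)$.
\item Let $\xi\leq v(s)$ be infinitesimal. Suppose that $-\xi$ is $(n',p')$-admissible for some rational interval $[n',p']\subseteq[n,p]$ that is not short. Then some $\sigma$ satisfies $v^\sigma_{\G_0^{\eta/2}}(s)\geq\xi$.
\end{enumerate}
For (I), take a real $d<\lim v(s)$ that is not the limit of any stopping payoff of $\G_0$. Subtract $d$ from all rewards and stopping payoffs. The new game has no fractional stopping payoff, and its discounted value at $s$ is non-negative. By induction and (D2), for each $\theta>0$ some $\sigma$ satisfies $v^\sigma_{\G_0}(s)\geq d-\theta$.

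For (II), let $\G_1$ be $\G_0$ with $\xi$ subtracted from the stopping payoffs and $\eta/8$ added to the rewards. It is $(n',p')$-admissible, and (D2) gives $v_{\G_1}(s)\geq v(s)-\xi\geq0$. By induction, some $\sigma$ satisfies $v^\sigma_{\G_1^{\eta/8}}(s)\geq0$. Adding $\xi$ to all rewards and stopping payoffs of $\G_1^{\eta/8}$ gives data that are at most those of $\G_0^{\eta/2}$. So (II) follows from (D2).

\medskip\noindent\emph{Part 2: sorting the states.} For $s\in Q\cup T$, let $u(s):=\sup_\sigma\lim v^\sigma(s)$. Then $u(s)\geq\lim v(s)$, and the inequality is strict if $\lim v(s)\neq0$. This is clear for the stopping states of $\G_0$, and it follows from (I) and Lemma~\ref{lem:positional}(i) for the others. We call $s$:
\begin{itemize}
\item \emph{high} if $u(s)>\lim v(s)$;
\item \emph{losing} if it is not high and there are no $\sigma$ and real $h$ with $v^\sigma(s)\geq h\lambda$;
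\item \emph{gaining} if it is not high and $v(s)$ is positive fractional;
\item \emph{low} in all other cases.
\end{itemize}
If $s$ is not high, then $v(s)$ is infinitesimal and $u(s)=0$. Also, for every real $h$,
\begin{equation}\label{eq:linear}
v(s)\geq h\lambda\quad\Longrightarrow\quad v^\sigma(s)\geq h\lambda\ \text{ for some }\sigma .
\end{equation}
This is clear for stopping states, and is (II) with $\xi=h\lambda$ for the others. Hence $v(s)$ is negative fractional when $s$ is losing, and the four kinds are disjoint.

Let $s$ be losing, with $i:=\ord v(s)>n$. By admissibility, $s$ is not a stopping state of $\G_0$. We claim that $[n,\min(i,p)]$ is short. Otherwise (II) applies to this interval with $\xi=v(s)$. Lemma~\ref{lem:positional}(iii), applied to $\G_0^{\eta/2}$ with slack $\eta/2$, then shows that $s$ is not losing.

Similarly, let $s$ be gaining, with $i:=\ord v(s)<p$. Then $[\max(n,i),p]$ is short. Otherwise (II) and Lemma~\ref{lem:positional}(ii) give $u(s)>0$, and $s$ would be high.

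Let $n_*$ be the maximum of $n$ and of the orders of $v(s)$ for losing $s$. Let $p_*$ be the minimum of $p$ and of the orders of $v(s)$ for gaining $s$. We have shown that $[n,\min(n_*,p)]$ and $[\max(n,p_*),p]$ are short. Two short intervals and one further step account for at most $2^m-1$ steps. By the assumption on $[n,p]$, it follows that
\begin{equation}\label{eq:nostep}
n_*<p_*\quad\text{and}\quad[n_*,p_*]\text{ is not a step of }\F_q .
\end{equation}

Finally, for each low $s$ there is a real $h(s)$ such that
\[
v(s)\leq(h(s)+\eta/4)\lambda\qquad\text{and}\qquad v^\sigma(s)\geq h(s)\lambda\ \text{ for some }\sigma .
\]
If $v(s)=O(\lambda)$, this follows from \eqref{eq:linear}. Otherwise $v(s)$ is negative fractional. The first inequality then holds for every $h(s)$, and the second holds for some $h(s)$ because $s$ is not losing.

\medskip\noindent\emph{Part 3: the environment of $q$.} The \emph{successors} of an outcome $o$ are the elements of the support of $P_q(o)$. We define $E$ by the first rule that applies.
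\begin{itemize}
\item If $o$ has a high successor, it is an exit. We have $\lim w(o)<P_q(o)\cdot u$, and we choose $e(o)$ strictly between these two numbers.
\item If $o$ has a losing successor, then $o\in\Out_-$.
\item If $o$ has a gaining successor, then $o\in\Out_+$.
\item Otherwise $o$ is a loop, and $e(o):=r_q(o)+P_q(o)\cdot h+\eta/2$.
\end{itemize}
For $C$ large, we have $w\leq E[n_*,p_*,C]$. For exits and loops this follows from the choice of $e$. For the other outcomes, every positive term of $w(o)$ is $O(\lambda^{p_*})$, and for $o\in\Out_-$ there is in addition a negative term of order at most $n_*<p_*$. So $\val_{\F_q}(E[n_*,p_*,C])\geq0$ by \eqref{eq:local}. By \eqref{eq:nostep}, Player $\A$ therefore wins $E+\theta$ for every $\theta>0$.

\medskip\noindent\emph{Part 4: the strategy.} Choose $\theta\in(0,\eta/4]$ such that $e(o)+\theta<P_q(o)\cdot u$ for all exits $o$, and let $\alpha$ win $E+\theta$. For every real $K>0$ there is a positional $\sigma$ in $\G_0$ with
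\[
w^\sigma\geq e+\theta\text{ on }\Oex,\quad
w^\sigma\geq-1/K\text{ on }\Out_-,\quad
w^\sigma\geq K\lambda\text{ on }\Out_+,\quad
w^\sigma\geq(e+\theta)\lambda\text{ on }\Olp .
\]
Indeed, by (D4) we may choose a strategy separately for each successor. The first two bounds come from the definition of $u$. For the third, every successor reaches some multiple of $\lambda$, and a gaining one reaches every multiple by \eqref{eq:linear}. The fourth comes from the choice of $h$.

Consider a column $b$ and $\mu=\varrho(\alpha,b)$. In case (W1), the limit of $\out_{w^\sigma}(\alpha,b)$ is at least a positive constant minus $1/K$. In case (W2), $\out_{w^\sigma}(\alpha,b)/\lambda$ is at least $K\mu(\Out_+)$ minus a constant. These constants do not depend on $K$. In case (W3), $\out_{w^\sigma}(\alpha,b)$ is positive. So for $K$ large, all columns are non-negative.

Extend $\sigma$ by playing $\alpha$ at $q$. The vector $v^\sigma$ vanishes at $q$, and it satisfies the hypothesis of (D1) for the extended strategy in $\G^\eta$. This proves the proposition.
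\end{proof}

\subsection{Unit fractions}

\begin{lemma}\label{lem:unit}
Let $m\geq1$ be an integer, and let $c,c'\in(\frac1{m+1},\frac1m)$. If $c$ is interior to a step of $\F$, then so is $c'$.
\end{lemma}
\begin{proof}
We have $0<1-mc<c$ and $0<1-mc'<c'$. Take an increasing bijection from $[0,c]$ to $[0,c']$ that maps $1-mc$ to $1-mc'$. Extend it to an increasing bijection $\varphi$ of $[0,\infty)$ by $\varphi(i+c)=\varphi(i)+c'$. Then $\varphi(0)=0$ and $\varphi(1)=1$.

Let $(E,C,\eta)$ witness $[n,p]$, with $n<c<p$. Let $\alpha$ be an optimal mixed action for $E[n,p,C]$ whose entries are germs in $\K$. On its support, write $\alpha(a)\sim\kappa_a\lambda^{i_a}$. Let $E':=E+\eta/2$ and $w:=E'[n,p,2C]$. Let $\omega(o)$ be $0$, $n$, $p$ or $1$ according as $o$ lies in $\Oex$, $\Out_-$, $\Out_+$ or $\Olp$.

Fix a column $b$. Then $\out_w(\alpha,b)$ is a sum of terms $\alpha(a)\varrho(a,b)(o)w(o)$, over the pairs $(a,o)$ of positive probability, and of terms $\lambda\alpha(a)g(a,b)$. We give these terms the \emph{level} $i_a+\omega(o)$ and $i_a+1$ respectively. Let $j$ be the least level. It is attained by a term of the first kind, and $j\leq1$ because some $i_a$ is $0$. Each $w(o)$ exceeds $E[n,p,C](o)$ by a positive multiple of $\lambda^{\omega(o)}$. Hence the coefficients of $\lambda^j$ in the terms of level $j$ have a strictly positive sum.

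Now let Player $\A$ use probabilities proportional to $\kappa_a\lambda^{\varphi(i_a)}$ under the valuation $E'[n',p',2C]$, where $n'<c'<p'$ are rationals close to $c'$. The normalizing factor tends to $1$. The terms keep their leading coefficients, and their levels change as follows.
\begin{itemize}
\item A term from $\Oex$, from $\Olp$ or from $g$ gets level $\varphi(j)$ if it had level $j$, and a higher level otherwise. For the last two kinds, note that both levels equal $1$ if $i_a=0$, and both exceed $1$ if $i_a>0$.
\item A term from $\Out_-$ has $i_a+c>j$, so $\varphi(i_a)+c'>\varphi(j)$. For $n'$ close to $c'$, its new level exceeds $\varphi(j)$.
\item A term from $\Out_+$ of level $j$ has $i_a+c<j$. For $p'$ close to $c'$, its new level is below $\varphi(j)$.
\end{itemize}
If there is a term as in the last item, it dominates all negative terms. If there is none, the terms in the first item that had level $j$ have a positive sum of coefficients, and every other term is positive or negligible. In both cases column $b$ is positive. There are finitely many columns, so $(E',2C,\eta/2)$ witnesses $[n',p']$ when $n'$ and $p'$ are close enough to $c'$.
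\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Proposition~\ref{prop:unsafe} gives (a)$\Rightarrow$(b) and the first bound.

Let $\G$ be built on $\Set$ with $m$ states, and suppose that $[0,1]$ has no cover by fewer than $2^m$ steps. Fix $q\in Q$ and $\varepsilon>0$, and subtract $\chi_\G(q)-\varepsilon/2$ from all rewards and stopping payoffs. The resulting game is $(0,1)$-admissible, and its discounted value at $q$ is non-negative by (D5). Proposition~\ref{prop:induction} with $\eta=\varepsilon/2$, together with (D2) and (D5), gives a positional $\sigma$ with $\chi_\G[\sigma](q)\geq\chi_\G(q)-\varepsilon$. By (D4), one $\sigma$ works for all $q$. This proves (b)$\Rightarrow$(a) and the second bound.

A sequence of consecutive steps from $0$ to $1$ leaves every interval $R\subseteq[0,1)$ that contains $0$. So (c) implies (b).

Assume (b). Let $R$ consist of $0$ and of all $t$ such that $[0,t]$ is covered by finitely many steps. Then $R$ is a barrier. Suppose that $c':=\sup R$ lies in some interval $(\frac1{m+1},\frac1m)$. Then the interior of some step meets this interval. By Lemma~\ref{lem:unit}, $c'$ is interior to a step, and this step leaves $R$, a contradiction. So $\sup R$ is $0$ or a unit fraction, which gives (c).
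\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Assume (c). By Lemma~\ref{lem:ends}, the steps of $\Set$ miss $0$ or miss $1$, so $\Set$ is safe for Player $\A$ by Theorem~\ref{thm:one}. The set $\Set^*$ also satisfies (c), so $\Set$ is safe for Player $\B$. Thus (c) implies (a), and (a) clearly implies (b).

Assume that (c) fails, and take $\F_1\in\Set\setminus\Det^+$ and $\F_2\in\Set\setminus\Det^-$. Shifting the environments given by Definition~\ref{def:det}, we obtain $E_1$ with $\Out_-=\emptyset$, $E_2$ with $\Out_+=\emptyset$, and $\eta\in(0,\frac12)$ such that, for $i=1,2$, Player $\A$ does not win $E_i+\eta$ and Player $\B$ does not win $E_i-\eta$ in $\F_i$.

Consider the ladder of $E_1,E_2$ with $C=\delta=1$. By Lemma~\ref{lem:ladder}, the positional strategies of Player $\A$ guarantee at most $-\eta$ from both states. Exchanging the players and negating the payoffs turns this game into the ladder of $E_2^*,E_1^*$ on $\F_2^*,\F_1^*$. By the same lemma, the positional strategies of Player $\B$ concede at least $\eta$ from both states. Whatever the value is, one of the players has no positional $\varepsilon$-optimal strategy for $\varepsilon<\eta$. So (b) fails.
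\end{proof}

\section{Safe sets of game forms}\label{sec:safe}

\subsection{Some game forms and their steps}

The game forms below have $g=0$. Each has a $k\times k$ \emph{core}, some \emph{extra columns} and some \emph{extra rows}. An extra column has the same entry in every row. An extra row has the same entry in every core column. We write distributions as convex combinations of outcomes.

\begin{definition}[The game forms $\Hf_k$ and $\Lf_k$]
Let $k\geq2$. The core of $\Hf_k$ has $y$ in the cells $(i,i)$, $z$ in the cells $(i,i+1)$, and $x$ elsewhere. There are two extra columns, with entries $y$ and $\frac{x+y}2$, and one extra row, with entry $\frac{y+z}2$.

The game form $\Lf_k$ has two further outcomes $x'$ and $z'$. It is obtained from $\Hf_k$ by adding the extra columns $\frac{x+2x'}3$ and $\frac{z+2z'}3$, and the extra rows $\frac{x+x'}2$ and $\frac{z+z'}2$.
\end{definition}

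The core of $\Hf_2$ is the hide-or-run table. The extra rows and columns give one player an easy choice unless the outcomes have prescribed signs. In $\Lf_k$, they also prevent $x$ and $z$ from being fractional.

\begin{proposition}[Proof in Appendix~\ref{app:steps}]\label{prop:steps}
For rationals $0\leq n<p\leq1$, the interval $[n,p]$ is a step:
\begin{itemize}
\item of $\Hf_k$ if and only if $p\leq n+(1-n)/k$, and of $\Hf_k^*$ if and only if $p\leq kn$;
\item of $\Lf_k$ if and only if $p\leq1/k$, and of $\Lf_k^*$ if and only if $n\geq1/k$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:two}
Each of $\{\Hf_2\}$ and $\{\Hf_2^*\}$ is safe for both players, and their union is safe for neither. The classes $\Det^+$ and $\Det^-$ are incomparable, so they are exactly the maximal sets that are safe for both players.
\end{proposition}
\begin{proof}
No step of $\Hf_2$ contains $1$, and no step of $\Hf_2^*$ contains $0$. So both singletons are safe for Player $\A$, and by duality for Player $\B$. Their union is its own dual and has the steps $[0,\frac12]$ and $[\frac12,1]$. By Lemma~\ref{lem:ends}, $\Hf_2\notin\Det^+$, and then $\Hf_2\in\Det^-$ by Theorem~\ref{thm:both}. Dually, $\Hf_2^*\in\Det^+\setminus\Det^-$.
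\end{proof}

In particular, two states cannot be replaced by one in Theorem~\ref{thm:both}.

\subsection{Deciding if a set of game forms is safe}

\begin{proposition}
Given a finite set $\Set$ of game forms with rational data, it is decidable whether $\Set$ is safe for both players, and whether it is safe for Player $\A$.
\end{proposition}
\begin{proof}
For a fixed partition of the outcomes, winning an environment is a first-order condition on $e$ over the reals. So membership in $\Det^+$ and in $\Det^-$ is decidable by Tarski's theorem, and Theorem~\ref{thm:both} gives the first claim.

For the second claim, we use that the theory of real closed fields with a proper convex valuation ring is complete, and hence decidable \cite{CD83}. The field $\K$ with its ring of bounded germs is a model. Its residue field $\R$ and its value group $\mathbb{Q}$ are interpretable in it.

An interval $[n,p]\subseteq[0,1]$ with $n<p$ is a step of $\F$ if and only if there are a partition of the outcomes, bounded germs $e(o)$, and positive germs $\eta,\xi,\zeta$ of orders $0,n,p$, such that:
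\begin{itemize}
\item the valuation equal to $e$, $-\xi$, $\zeta$ and $\lambda e$ on $\Oex$, $\Out_-$, $\Out_+$ and $\Olp$ has a non-negative value;
\item Player $\A$ does not win the environment with map $\lim(e+\eta)$.
\end{itemize}
Indeed, from such data we get a witness by using the map $\lim(e+\eta/2)$ and a large $C$. This description is first-order with parameter $\lambda$. Hence so is the statement that some interval $[0,c]$ or $[0,c)$, with $c$ in the value group, is a barrier for $\Set$. By Theorem~\ref{thm:one}, this statement is equivalent to safety. Finally, substituting any positive infinitesimal germ for $\lambda$ is an automorphism of the model. So the parameter can be replaced by a quantifier over positive infinitesimals.
\end{proof}

\subsection{Hierarchy}

Neither feature of Theorem~\ref{thm:both}, a bounded test and finitely many maximal sets, survives for one player.

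\begin{proposition}\label{prop:hierarchy}
\leavevmode
\begin{enumerate}
\item For every $m$, there is a set of two game forms that is unsafe for Player $\A$, although every game built on it with at most $m$ states is safe for her.
\item The family of maximal sets that are safe for Player $\A$ is countably infinite.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $k:=2^{2^m}$ and $\Set:=\{\Hf_k,\Hf_2^*\}$. The step $[0,\frac1k]$ of $\Hf_k$ and the steps $[\frac1k,\frac2k],\dots,[\frac12,1]$ of $\Hf_2^*$ cover $[0,1]$, so $\Set$ is unsafe. On the other hand, every step of $\Set$ satisfies $p\leq2n+1/k$. So $j$ consecutive steps from $0$ reach at most $(2^j-1)/k$, and a cover needs more than $2^m$ steps. The first claim follows from Theorem~\ref{thm:one}.

For each interval $R$ in Theorem~\ref{thm:one}(c), the game forms for which $R$ is a barrier make up a safe set. Every safe set is contained in one of these, so there are at most countably many maximal ones. Unsafety is always witnessed by a finite subset, so by Zorn's lemma every safe set extends to a maximal one.

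For $k\geq2$, the set $\{\Lf_{k+1},\Lf_k^*\}$ is safe, since its steps miss $(\frac1{k+1},\frac1k)$. For $j<k$, the steps $[0,\frac1{j+1}]$ of $\Lf_{j+1}$ and $[\frac1k,1]$ of $\Lf_k^*$ cover $[0,1]$. So no two of these sets lie in the same maximal safe set.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK76} T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games. \emph{Math. Oper. Res.} 1, 1976.

\bibitem{BK78} T.~Bewley and E.~Kohlberg. On stochastic games with stationary optimal strategies. \emph{Math. Oper. Res.} 3, 1978.

\bibitem{BF68} D.~Blackwell and T.~S. Ferguson. The Big Match. \emph{Ann. Math. Statist.} 39, 1968.

\bibitem{BCR98} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BBL22a} B.~Bordais, P.~Bouyer and S.~Le~Roux. Optimal strategies in concurrent reachability games. In \emph{CSL}, 2022. arXiv:2110.14724.

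\bibitem{BBL22b} B.~Bordais, P.~Bouyer and S.~Le~Roux. Playing (almost-)optimally in concurrent B\"uchi and co-B\"uchi games. In \emph{FSTTCS}, 2022. arXiv:2203.06966.

\bibitem{BBL23} B.~Bordais, P.~Bouyer and S.~Le~Roux. Sub-game optimal strategies in concurrent games with prefix-independent objectives. arXiv:2301.10697, 2023.

\bibitem{BBL24} B.~Bordais, P.~Bouyer and S.~Le~Roux. From local to global optimality in concurrent parity games. In \emph{CSL}, 2024. arXiv:2311.14373.

\bibitem{CD83} G.~Cherlin and M.~A. Dickmann. Real closed rings II. Model theory. \emph{Ann. Pure Appl. Logic} 25, 1983.

\bibitem{Eve57} H.~Everett. Recursive games. In \emph{Contributions to the Theory of Games III}. Princeton University Press, 1957.

\bibitem{Fil81} J.~A. Filar. Ordered field property for stochastic games when the player who controls transitions changes from state to state. \emph{J. Optim. Theory Appl.} 34, 1981.

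\bibitem{FTV07} J.~Flesch, F.~Thuijsman and O.~J. Vrieze. Stochastic games with additive transitions. \emph{European J. Oper. Res.} 179, 2007.

\bibitem{FM13} S.~K.~S. Frederiksen and P.~B. Miltersen. Monomial strategies for concurrent reachability games and other stochastic games. In \emph{Reachability Problems}, 2013.

\bibitem{Gil57} D.~Gillette. Stochastic games with zero stop probabilities. In \emph{Contributions to the Theory of Games III}. Princeton University Press, 1957.

\bibitem{HKLMT11} K.~A. Hansen, M.~Kouck\'y, N.~Lauritzen, P.~B. Miltersen and E.~P. Tsigaridas. Exact algorithms for solving stochastic games. In \emph{STOC}, 2011.

\bibitem{KS81} P.~R. Kumar and T.~H. Shiau. Existence of value and randomized strategies in zero-sum discrete-time stochastic dynamic games. \emph{SIAM J. Control Optim.} 19, 1981.

\bibitem{LL69} T.~M. Liggett and S.~A. Lippman. Stochastic games with perfect information and time average payoff. \emph{SIAM Review} 11, 1969.

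\bibitem{MN81} J.-F. Mertens and A.~Neyman. Stochastic games. \emph{Int. J. Game Theory} 10, 1981.

\bibitem{PR81} T.~Parthasarathy and T.~E.~S. Raghavan. An orderfield property for stochastic games when one player controls transition probabilities. \emph{J. Optim. Theory Appl.} 33, 1981.

\bibitem{Sha53} L.~S. Shapley. Stochastic games. \emph{Proc. Nat. Acad. Sci. USA} 39, 1953.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:steps}}\label{app:steps}

Throughout, $g=0$. A valuation is \emph{monomial} if each entry has the form $c\lambda^i$ with $c\neq0$. It \emph{fits} $[n,p]$ if it is monomial and each entry has order $0$, or has order $1$, or is negative of order $n$, or is positive of order $p$. Player $\A$ \emph{settles} $w$ if some mixed action, independent of $\lambda$, makes every column non-negative. Player $\B$ \emph{settles} $w$ if some such mixed action makes every row non-positive. If neither does, $w$ is \emph{unsettled}.

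\begin{lemma}\label{lem:monomial}
If $[n,p]$ is a step, then some unsettled valuation that fits $[n,p]$ has a positive value. Conversely, let $w$ fit $[n,p]$ and have a non-negative value. If $w$ stays unsettled under all small changes of its coefficients, then $[n,p]$ is a step.
\end{lemma}
\begin{proof}
Given a witness $(E,C,\eta)$, take $(E+\theta)[n,p,2C]$, where $\theta\in(0,\eta)$ is such that no entry vanishes. Its value is positive, so Player $\B$ does not settle it. By Lemma~\ref{lem:constant}, Player $\A$ does not settle it either.

Conversely, define $E$ from $w$ as follows. The entries of order $0$ are exits and those of order $1$ are loops, with $e$ given by their coefficients. The fractional entries go to $\Out_-$ or $\Out_+$ according to their sign. Then $w\leq E[n,p,C]$ for $C$ large. A mixed action that wins $E+\eta$ settles the valuation obtained from $w$ by adding $\eta$ to the coefficients of exits and loops. For small $\eta$ there is no such mixed action.
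\end{proof}

We now identify each outcome with its entry in the valuation.

\begin{lemma}\label{lem:regime}
A monomial valuation of $\Hf_k$ or $\Lf_k$ is unsettled if and only if all extra columns are positive, all extra rows are negative on the core columns, and
\begin{equation}\label{eq:regime}
x,z<0<y\qquad\text{and}\qquad\ord z<\ord y<\ord x .
\end{equation}
In that case, the value is negative if $y^k<\frac12|x||z|^{k-1}$, and positive if $y^k>2^{k+1}|x||z|^{k-1}$.
\end{lemma}
\begin{proof}
If an extra column is non-positive, Player $\B$ settles. If all are positive and an extra row is non-negative, Player $\A$ settles. So assume the stated signs of the extra rows and columns. They are then useless to their owners: a player settles the game if and only if that player settles the core, and the value has the sign of the value of the core.

We have $y>0$, $x>-y$ and $z<-y$. If $x>0$, row $k$ settles. So let $x<0$, which gives $\ord z\leq\ord y\leq\ord x$.
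\begin{itemize}
\item If the three orders are equal, the core is a positive multiple of a real matrix, and one of the players settles by the minimax theorem.
\item If $\ord z=\ord y<\ord x$, Player $\A$ settles by playing row $i$ with probability proportional to $D^i$, for a real $D>|z|/y$.
\item If $\ord z<\ord y=\ord x$, Player $\B$ settles by giving a small positive probability to each of the columns $2,\dots,k$ and the rest to column $1$.
\end{itemize}
Assume \eqref{eq:regime}. Column $1$ forces Player $\A$ to use row $1$, and column $2$ is then negative. For Player $\B$, if $j$ is the last core column that he uses, then row $j$ is positive. So the valuation is unsettled.

Suppose that a mixed action $\alpha$ with entries in $\K$ makes all columns of the core non-negative. Column $j\geq2$ gives $\alpha_{j-1}|z|\leq\alpha_jy$, so $\alpha_1\leq(y/|z|)^{k-1}\leq\frac12$. Column $1$ gives $\alpha_1y\geq|x|/2$. Hence $y^k\geq\frac12|x||z|^{k-1}$.

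For the other bound, define $\alpha$ by $\alpha_{j-1}=\alpha_jy/(2|z|)$. Then $\alpha_k\geq\frac12$, and every $\alpha_j$ is at least $2^{-k}(y/|z|)^{k-1}$. Column $j$ is at least $\alpha_jy/2-|x|$, which is positive when $y^k>2^{k+1}|x||z|^{k-1}$.
\end{proof}

The conditions for being unsettled in Lemma~\ref{lem:regime} are stable under small changes of the coefficients. In $\Lf_k$ they imply $|x|/2<x'<|x|$ and $|z|/2<z'<|z|$. In a valuation that fits an interval, two entries with opposite signs and the same order cannot be fractional. So for $\Lf_k$ and $\Lf_k^*$, an unsettled fitting valuation has $\ord z=0$ and $\ord x=1$.

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
Let $[n,p]$ be a step of $\Hf_k$ or $\Lf_k$, and take the valuation given by Lemma~\ref{lem:monomial}. By \eqref{eq:regime}, $y$ is positive fractional, so $\ord y=p$. Also $z$ is negative of order less than $1$, so $\ord z\leq n$. As the value is positive, Lemma~\ref{lem:regime} gives
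\[
kp\leq\ord x+(k-1)\ord z .
\]
The right-hand side is at most $1+(k-1)n$, and it equals $1$ for $\Lf_k$. These are the stated conditions.

Conversely, suppose that the condition holds. Take $x=-\lambda$ and $y=8\lambda^p$. For $\Hf_k$ take $z=-\lambda^n$. For $\Lf_k$ take $z=-1$, $x'=-2x/3$ and $z'=-2z/3$. Lemmas~\ref{lem:regime} and~\ref{lem:monomial} show that $[n,p]$ is a step.

A valuation $w$ of a dual game form behaves like the valuation $-w$ of the original one, with the players exchanged. So a step $[n,p]$ of $\Hf_k^*$ or $\Lf_k^*$ gives a fitting valuation with
\[
y<0<x,z,\qquad \ord z<\ord y<\ord x,\qquad |y|^k\leq2^{k+1}xz^{k-1}.
\]
Then $\ord y=n$, $\ord z=0$ and $\ord x\geq p$, and $\ord x=1$ for $\Lf_k^*$. The last inequality gives $kn\geq\ord x$, hence the stated conditions.

Conversely, suppose that the condition holds. Take $y=-\lambda^n$ and $z=1$. For $\Hf_k^*$ take $x=3\lambda^p$. For $\Lf_k^*$ take $x=3\lambda$, $x'=-2x/3$ and $z'=-2z/3$. The same two lemmas show that $[n,p]$ is a step.
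\end{proof}

\end{document}
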